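# Horizon-Free Regret for Multi-Token Prediction: What does partial feedback cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-token drafter fixes its horizon before drafting, and verification reports only on the positions it drafted. Anand, Parwani and Cao (2026) bound the throughput regret of horizon selection over $T$ rounds by $O(K^{3/2}\sqrt{TB})$ plus an exploration cost. Here $K$ is the largest horizon and $B$ is the cumulative prediction error at all $K$ positions. We prove a bound with a smaller constant and no exploration term, in which $B$ counts only drafted positions. We then remove the factor $K^{3/2}$. When error is measured by log loss, the regret is $O(\sigma\sqrt{TB})$, where $\sigma$ is a known bound on the root-mean-square throughput of one round. This bound has no logarithmic factors and is optimal up to a universal constant. For affine hazards with drift $P_T$, we improve the rate $T^{4/5}(1+P_T)^{1/5}$ to the optimal dimension-free rate $T^{3/4}(1+P_T)^{1/4}$. We also determine the minimax regret in every dimension up to a logarithmic factor, including its dependence on $K$. All our lower bounds hold with full feedback, so partial feedback does not change these rates.

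## 1 Introduction

In speculative decoding, a cheap drafter proposes several tokens and the target model checks them in one pass, without changing its output law (Leviathan et al., 2023; Chen et al., 2023). With multi-token prediction (Gloeckle et al., 2024), the number of proposals, or *horizon*, is set before any of them is sampled. A controller must therefore forecast where the draft will be rejected and weigh the expected gain against the cost of the round.

Anand, Parwani and Cao (2026), henceforth APC, reduce this problem to online prediction of rejection hazards. Their main theorem bounds the throughput regret $\mathcal D_T$ against the best horizon at each visited context:
$$
\mathcal D_T\le 2\Lambda_K\sqrt{T(\mathcal R_T+\mathcal A_T)}+\sum_{t=1}^T\xi_t,
\qquad
\Lambda_K=\frac1{c_{\min}}\sqrt{\frac{K(K+1)(2K+1)}6}. \tag{1}
$$
Here $c_{\min}$ is a lower bound on round costs. The sum $\mathcal R_T+\mathcal A_T$ of regression regret and approximation error is the survival-weighted squared error over the full window. The term $\xi_t$ is the predicted throughput given up in round $t$.

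Two features limit (1). First, it charges for error at positions that were never drafted. APC control this error by forced exploration and importance weighting, which slows their rate from $T^{3/4}$ to $T^{4/5}$. Second, $\Lambda_K$ grows like $K^{3/2}$ even when drafts rarely survive more than a few tokens.

We show that both features can be removed. Our controller explores each position according to its share of the predicted variance of throughput. A round contains at most one rejection, which keeps the sum of these shares small. Our contributions are the following.

- **Transfer from drafted positions.** With APC's loss and assumptions, the expected regret is at most $\sqrt2\Lambda_K\sqrt{TB}$, where $B$ bounds the error on drafted positions only. Inequality (1) itself also holds without its factor 2 (Theorem 1).
- **Horizon-free transfer.** With log loss, $\Lambda_K$ can be replaced by a universal multiple of $\sigma$ (Theorem 2). This is tight, and a bound on mean throughput would not suffice (Proposition 1).
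- **Minimax rates under drift.** With gradient descent, our partial-feedback bound is smaller than APC's *full-feedback* bound by a factor $\sqrt{2K}$ (Corollary 2). In fixed dimension the rate improves further to $\tilde O(\sqrt T+T^{2/3}P_T^{1/3})$. Theorem 3 gives matching lower bounds.

## 2 Related Work

**Online learning for speculative decoding.** Hou et al. (2025) and Huang et al. (2026) treat decoding configurations as bandit arms and compete with the best fixed configuration. APC is the closest work to ours, and we keep its model and its context-dependent benchmark. Its appendix also analyzes direct survival prediction. That variant has constant $2\sqrt K/c_{\min}$, for a full-window loss whose range is $K$.

**Reductions from decisions to regression.** Bounding one round's regret by a constant plus a multiple of the estimation error is the method of Foster and Rakhlin (2020) and Foster et al. (2021). Its log-barrier form appears in Foster et al. (2020). Zhang et al. (2023) treat feedback graphs, including the one-sided graph that arises here, with bounds that scale with the reward range. Qin and Zhang (2026) apply a log-barrier to the inclusion probabilities of a semi-bandit; with $K$ positions as arms, their bound for a finite class $\mathcal H$ is $\tilde O(K\sqrt{T\log|\mathcal H|})$. Our sampling rule is a weighted barrier of this kind. What is new is the choice of weights and its analysis, which remove both $K$ and the logarithms.

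**Log loss and moment-dependent bounds.** Log loss yields first-order bounds for contextual bandits (Foster and Krishnamurthy, 2021), second-order bounds (Wang et al., 2024), and horizon-free bounds for imitation learning (Foster et al., 2024). We borrow from this literature the comparison of means through Hellinger distance. That comparison controls the horizon actually played. Most of our proof concerns the horizons that were not played.

**Drifting parameters.** The $T^{2/3}$ rate for drifting bandits and the block construction in its lower bound are due to Besbes et al. (2014). For finite-armed linear bandits with oblivious contexts, Hu et al. (2026) obtain $\tilde O(\sqrt{dT}+\sqrt d\,T^{2/3}P_T^{1/3})$. Throughput is nonlinear in the hazard parameter, so that result does not apply here. For exp-concave prediction, the rate $T^{1/3}P_T^{2/3}$ is due to Baby and Wang (2021). Zhang et al. (2025) improved its dependence on dimension, and Li et al. (2026) found the optimal factor $d^{1/3}$. Our Lemma 6 has these known exponents; we prove it directly to track the dependence on $K$.

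## 3 Speculation as a Censored Prediction Problem

### 3.1 One Round: Horizon, Survival, Throughput

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. Write $\wedge$ for minimum and $\vee$ for maximum. Let $\mathcal F_t$ contain everything fixed before the horizon $k_t\in[K]$ is drawn, whether or not the controller sees it. Given $\mathcal F_t$, the horizon is independent of the draft, so decoding remains exact.

Let $A_t\in\{0,\dots,K\}$ be the accepted length of a full draft. All horizons truncate the same draft law, so horizon $k$ commits $L_t(k)=1+(A_t\wedge k)$ tokens. The *hazard* $h_{t,j}$ is the probability of rejection at position $j$, given $\mathcal F_t$ and acceptance of the earlier positions. *Survival* and *throughput* are
$$
s_{t,j}=\Pr(A_t\ge j\mid\mathcal F_t)=\prod_{r\le j}(1-h_{t,r}),
\qquad
R_t(k)=\frac1{C_t(k)}\sum_{j=0}^k s_{t,j}.
$$
As in (1), the costs $C_t(k)\ge c_{\min}>0$ are known before the round. The regret is
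$$
\mathcal D_T=\sum_{t=1}^T\Big(\max_kR_t(k)-R_t(k_t)\Big).
$$
Put $U=K/c_{\min}$. One round has regret at most $2U$.

The controller sees pre-draft features, and afterwards the tokens and distributions along its own draft. Under *full feedback* it sees them along a draft of length $K$ in every round, at no cost.

### 3.2 Prediction Error on Drafted Positions

A forecaster supplies $\mathcal F_t$-measurable hazards $\hat h_{t,j}\in[0,1]$. These define $\hat s_{t,j}$ and $\hat R_t(k)$ by the formulas above. For $\lambda\in[0,1]$, let $v_\lambda(x)=\lambda+(1-\lambda)x$. With $\mathrm{kl}$ the Bernoulli relative entropy, define
$$
\mathcal E^\lambda_t(k)=\sum_{j\le k}s_{t,j-1}\frac{(h_{t,j}-\hat h_{t,j})^2}{v_\lambda(h_{t,j}\vee\hat h_{t,j})},
\qquad
\mathcal E^{\log}_t(k)=\sum_{j\le k}s_{t,j-1}\,\mathrm{kl}(h_{t,j}\|\hat h_{t,j}).
$$
We use the conventions $0/0=0\cdot\infty=0$.

The choice $\lambda=1$ is APC's loss: their calibration identity says $\mathcal R_T+\mathcal A_T=\sum_t\mathcal E_t^1(K)$. The quantity $\mathcal E_t^{\log}(k)$ is the excess log loss for predicting $A_t\wedge k$. We will use
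$$
\frac{(x-y)^2}{2(x\vee y)\big(1-(x\wedge y)\big)}\le\mathrm{kl}(x\|y)\le\frac{(x-y)^2}{y(1-y)}. \tag{2}
$$
The left side follows from $\mathrm{kl}(x\|y)=\int_x^y\frac{u-x}{u(1-u)}\,du$, and the right side is the $\chi^2$ bound. In particular, $\mathcal E_t^0\le2\mathcal E_t^{\log}$.

## 4 Online Horizon Control

For a distribution $\mu$ on $[K]$, let $\pi_j=\sum_{k\ge j}\mu_k$ be the probability of drafting position $j$.

> **Algorithm 1 (weighted barrier control).** Fix $\gamma>0$. In each round:
>
> 1. Forecast the hazards, and compute scores $r_k$ and weights $w_j\ge0$ as in §4.1.
> 2. Find a distribution $\mu$ maximizing $\sum_k\mu_kr_k+\frac1{4\gamma}\sum_{j:\,w_j>0}w_j\log\pi_j$.
> 3. Draw $k_t\sim\mu$, then draft, verify and commit.
> 4. Update the forecaster.

In the variables $1=\pi_1\ge\dots\ge\pi_K\ge0$, the objective is separable and concave. It can be maximized by pooling adjacent violators (Best et al., 2000).

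### 4.1 Choosing the weights

We suppress the round index.

**Plug-in weights.** Given $\lambda$, set
$$
r_k=\hat R(k),\qquad w_j=a_j^2\,\hat s_{j-1}\,v_\lambda(\hat h_j),\qquad a_j=\frac{K-j+1}{c_{\min}}.
$$

**Horizon-free weights.** Suppose the controller knows a number $\sigma$ such that, almost surely,
$$
\mathbb E\big[(L_t(k)/C_t(k))^2\mid\mathcal F_t\big]\le\sigma^2\quad\text{for all }t,k. \tag{3}
$$
This always holds with $\sigma=(K+1)/c_{\min}$. If all hazards are at least $h_0$, it holds with $\sigma=\sqrt2/(h_0c_{\min})$. If $C_t(k)\ge c(k+1)$, it holds with $\sigma=1/c$.

Let $X_k(a)=(1+(a\wedge k))/C(k)$, and let $\hat A$ be a random length with hazards $\hat h$.

1. *Truncate.* Let $n\in\{0,\dots,K\}$ be the largest integer with $\mathbb E X_k(\hat A\wedge n)^2\le4\sigma^2$ for all $k$. By (3), $n=0$ qualifies. Put $\tilde A=\hat A\wedge n$ and $\tilde s_j=\hat s_j\mathbf 1\{j\le n\}$.
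2. *Score.* Set $r_k=\tilde R(k)=\mathbb EX_k(\tilde A)$ and $\rho=\max_kr_k$. Define $\Delta_k=\rho-r_k$, $\underline\Delta_j=\min_{k\ge j}\Delta_k$ and $\mathcal K=\{k:r_k\ge\rho/2\}$.
3. *Weigh.* With empty sums equal to zero, set
$$
b_j=\max_{k\in\mathcal K}\frac1{C(k)}\sum_{i=j}^k\tilde s_i,
\qquad
w_j^0=b_j^2\Big(\frac1{\tilde s_j}-\frac1{\tilde s_{j-1}}\Big).
$$
   If $\tilde s_j=0$, set $w^0_j=0$.
4. *Mark.* Let $m$ be the first $j\in[K]$ with $4\sigma\sqrt{\tilde s_j}\le\underline\Delta_j$, or $K+1$ if there is none. Call the positions in $\{m-1,m,K\}\cap[K]$ *marked*. Set $w_j=w_j^0+\sigma^2\mathbf 1\{j\text{ is marked}\}$.

The weights $w_j^0$ guard against small relative errors in survival. The three marks guard against large ones.

### 4.2 Learning from accept and reject decisions

Call position $j$ *tested* in round $t$ if $j\le k_t$ and $A_t\ge j-1$. Its label $y_{t,j}$ is 1 on rejection and 0 on acceptance.

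Our learners process tested positions one at a time. Whenever $j$ is tested, all earlier labels in that round are 0. The learner's forecast at $j$ can therefore be computed before drafting, by simulating its updates on zeros. For $\mathcal F_t$-measurable functions $f_j$,
$$
\mathbb E\Big[\sum_{j\text{ tested}}f_j(y_{t,j})\,\Big|\,\mathcal F_t,k_t\Big]
=\sum_{j\le k_t}s_{t,j-1}\big(h_{t,j}f_j(1)+(1-h_{t,j})f_j(0)\big). \tag{4}
$$
Ordinary online prediction thus controls the errors of §3.2 at $k=k_t$, with no importance weighting.

## 5 From Prediction Error to Optimal Throughput

We state the two transfer theorems first and then apply them to specific learners. The appendices contain complete proofs.

### 5.1 Two transfer theorems

Let $\Gamma_\lambda^2=\lambda\Lambda_K^2+(1-\lambda)U^2$. Then $\Gamma_1=\Lambda_K$ and $\Gamma_0=U$. Since $\Lambda_K^2\le KU^2$, we also have $\Gamma_{1/K}\le\sqrt2U$.

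**Theorem 1 (Transfer from drafted positions).** *Fix any forecaster and any $\lambda\in[0,1]$.*

*(a) For any selected horizons, with $\xi_t=\max_k\hat R_t(k)-\hat R_t(k_t)$, every realization satisfies*
$$
\mathcal D_T\le\Gamma_\lambda\sqrt{T\sum_t\mathcal E_t^\lambda(K)}+\sum_t\xi_t .
$$

*(b) Algorithm 1 with plug-in weights satisfies*
$$
\mathbb E\mathcal D_T\le\frac{\Gamma_\lambda^2T}{2\gamma}+\gamma\,\mathbb E\sum_t\mathcal E_t^\lambda(k_t).
$$
*If the last expectation is at most $B>0$, then $\gamma=\Gamma_\lambda\sqrt{T/(2B)}$ gives $\mathbb E\mathcal D_T\le\sqrt2\,\Gamma_\lambda\sqrt{TB}$.*

The proof compares both the true and the predicted process with the process whose hazards are $h\vee\hat h$. The barrier pays for hazards that were overestimated. Underestimated hazards matter only at positions that are drafted.

**Theorem 2 (Horizon-free transfer).** *Assume (3) and fix any forecaster. Algorithm 1 with horizon-free weights satisfies*
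$$
\mathbb E\mathcal D_T\le\frac{125\sigma^2T}\gamma+650\gamma\,\mathbb E\sum_t\mathcal E_t^{\log}(k_t).
$$
*If the last expectation is at most $B>0$, then $\gamma=\frac\sigma2\sqrt{T/B}$ gives*
$$
\mathbb E\mathcal D_T\le575\,\sigma\sqrt{TB}.
$$

Hardy's inequality bounds the total weight by $O(\sigma^2)$, however many positions there are. Up to the first position where survival is badly underestimated, the weights $w_j^0$ control the error. After that position, either the remaining throughput is too small to close the predicted gap, or the error is visible at a marked position. We have not optimized the constants, and for short windows Theorem 1 gives the smaller number.

Neither theorem assumes realizability. As in (1), $B$ includes both regression regret and approximation error.

**Corollary 1 (Finite classes).** *Let $\mathcal H$ be a known finite class of maps from pre-draft observations to hazard vectors, with $|\mathcal H|\ge2$. If (3) holds and one member of $\mathcal H$ is correct in every round, some controller has $\mathbb E\mathcal D_T\le575\,\sigma\sqrt{T\log|\mathcal H|}$.*

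Call an instance *frozen* if its target, drafter, features and costs are fixed functions of the token prefix. Below, $\gtrsim$ and $\lesssim$ hide universal constants.

**Proposition 1 (Sharpness).** *The following lower bounds hold on frozen instances, even under full feedback.*

*(a) Let $3\le\sigma c_{\min}\le K+1$ and $I\in[T]$. There is a class of size $2^I$ such that every controller has $\mathbb E\mathcal D_T\gtrsim\sigma\sqrt{TI}$ on some realizable instance satisfying (3).*

*(b) Let $T\ge K$. There is a class of size 2 such that every controller has $\mathbb E\mathcal D_T\gtrsim\sqrt{KT}/c_{\min}$ on some realizable instance with $R_t(k)\le2/c_{\min}$ for all $t,k$.*

Part (a) shows that Theorem 2 and Corollary 1 are optimal. Part (b) shows that a first-moment bound cannot replace (3).

### 5.2 Learning drifting hazards

We now use APC's realizable affine model. The hazards are $h_{t,j}=\langle\theta_t^\star,x_{t,j}\rangle$, with pre-draft features satisfying $\|x_{t,j}\|_2\le F$. The parameter $\theta^\star_t$ is $\mathcal F_t$-measurable and lies in a known closed convex set $\Theta$ of diameter at most $D$. Every $\theta\in\Theta$ gives forecasts in $[0,1]$. Finally, $\sum_{t<T}\|\theta^\star_{t+1}-\theta_t^\star\|_2\le P_T$ almost surely. As in APC, $T$ and $P_T$ are known.

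**Corollary 2 (Gradient descent with partial feedback).** *Algorithm 1 with plug-in weights, $\lambda=1$ and projected gradient descent can be tuned so that*
$$
\mathbb E\mathcal D_T\le2\Lambda_KF^{1/2}(D^2+2DP_T)^{1/4}\,T^{3/4}.
$$

APC's Corollary 1 and (1) give $\sqrt{2K}$ times this bound under full feedback.

Now let $\Theta$ have affine dimension at most $d\ge1$. Put $\bar D=KFD$, $\bar P=KFP_T$ and
$$
\mathcal M_T=\min\Big\{T,\ \ \sqrt{dT}+d^{1/6}\bar P^{1/3}T^{2/3},\ \ \big(\bar D(\bar D+\bar P)\big)^{1/4}T^{3/4}\Big\}.
$$

**Theorem 3 (Minimax throughput regret).** *Suppose $\bar D\ge1$. Under either partial or full feedback,*
$$
\frac K{c_{\min}}\mathcal M_T\ \lesssim\ \inf_{\text{controllers}}\ \sup_{\text{instances}}\ \mathbb E\mathcal D_T\ \lesssim\ \frac K{c_{\min}}\mathcal M_T\sqrt{\log(2+T\bar D)} .
$$
*The logarithm can be dropped when the first or third term attains the minimum. The lower bound holds on frozen instances with nondecreasing costs in $[c_{\min},2c_{\min}]$.*

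**Remark (Dependence on the window).** The stationary, drift and dimension-free terms scale as $K$, $K^{4/3}$ and $K^{3/2}$, respectively. The last of these shows that the order of $\Lambda_K$ is optimal for squared error. A transfer constant of smaller order, inserted into the proof of Corollary 2, would contradict Theorem 3.

### 5.3 Consequences for completion time

Suppose that $C_t(k)\le c_{\max}$ is the conditional mean duration of a round, and that $\max_kR_t(k)\ge\rho_0>0$ at every history. APC's Corollary 3 bounds the expected time to produce $N$ tokens by $(N+K+c_{\max}\mathbb E\mathcal D_N)/\rho_0$. It applies unchanged to our controllers. With the other parameters fixed, the relative overhead of learning falls from $O(((1+P_N)/N)^{1/5})$ to $O(((1+P_N)/N)^{1/4})$. In fixed dimension it falls to $\tilde O(N^{-1/2}+(P_N/N)^{1/3})$.

## 6 Conclusion and Future Work

Throughput regret is controlled by prediction error on drafted positions alone. Under log loss, the optimal conversion factor is of the order of the root-mean-square throughput bound, whatever the largest horizon. For drifting affine hazards, partial and full feedback have the same minimax regret up to a logarithm.

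Our results are theoretical and assume known costs. Tuning uses a bound on the prediction error or the drift, and Theorem 2 also uses $\sigma$. The learner behind the middle term of Theorem 3 enumerates a net of $\Theta$, and we make no efficiency claim for it. It remains open whether Theorem 2 extends to draft trees.

---

**Outline of the Appendices.**

- Appendix A proves Theorems 1 and 2.
- Appendix B proves Corollaries 1 and 2 and the upper bound in Theorem 3.
- Appendix C proves Proposition 1 and the lower bound in Theorem 3.

## A Proofs of the Transfer Theorems

Throughout this appendix we fix a round, condition on $\mathcal F_t$ and drop $t$.

**Lemma 1 (Barrier inequality).** *Put $\omega=\frac1{4\gamma}\sum_jw_j$ and $\Psi_k=\frac1{4\gamma}\sum_{j\le k}w_j/\pi_j$. The maximizer in Algorithm 1 has $\pi_j>0$ whenever $w_j>0$, and*
$$
r_k+\Psi_k\le\langle\mu,r\rangle+\omega\qquad\text{for every }k.
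$$

*Proof.* The objective is upper semicontinuous and is finite at the point mass on $K$. So a maximizer exists and has finite value, which gives positivity. The directional derivative toward the point mass on $k$ is $r_k-\langle\mu,r\rangle+\Psi_k-\omega$, and it is nonpositive. ∎

### A.1 Proof of Theorem 1

Let $\bar h=h\vee\hat h$. Its survival $\bar s$ satisfies $\bar s_j\le s_j\wedge\hat s_j$. Telescoping the products gives
$$
s_i-\hat s_i\le s_i-\bar s_i=\sum_{j\le i}\bar s_{j-1}(\bar h_j-h_j)\prod_{j<r\le i}(1-h_r)\le\sum_{j\le i}\bar s_{j-1}(\hat h_j-h_j)_+ .
$$
The same bound holds with $h$ and $\hat h$ exchanged. Put $z_j=a_j\bar s_{j-1}|h_j-\hat h_j|$. Summing over $i\le k$ and dividing by $C(k)$,
$$
R(k)-\hat R(k)\le\sum_{j\le k:\ \hat h_j>h_j}z_j,
\qquad
\hat R(k)-R(k)\le\sum_{j\le k:\ \hat h_j<h_j}z_j. \tag{5}
$$

Let $e_j$ be the $j$th summand of $\mathcal E^\lambda(K)$, and let $\bar w_j=a_j^2\bar s_{j-1}v_\lambda(\bar h_j)$. Since $\bar s\le s$, we have $z_j\le\sqrt{\bar w_je_j}$. When $\hat h_j>h_j$, we also have $\bar w_j\le w_j$.

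Next, $\sum_ja_j^2=\Lambda_K^2$ and $a_j\le U$. The sums $\sum_j\hat s_{j-1}\hat h_j$ and $\sum_j\bar s_{j-1}\bar h_j$ are probabilities of a rejection, so each is at most 1. Hence
$$
\sum_jw_j\le\Gamma_\lambda^2,\qquad\sum_j\bar w_j\le\Gamma_\lambda^2 .
$$

*Part (a).* The index sets in (5) are disjoint. The regret of the round is therefore at most
$$
\xi+\sum_jz_j\le\xi+\Gamma_\lambda\sqrt{\mathcal E^\lambda(K)}.
$$
Sum over rounds and apply Cauchy–Schwarz.

*Part (b).* If $\hat h_j>h_j$, then $z_j\le\frac{w_j}{4\gamma\pi_j}+\gamma\pi_je_j$. This includes the case $w_j=0$, where $z_j=0$. By (5) and Lemma 1,
$$
\max_kR(k)\le\langle\mu,\hat R\rangle+\frac{\Gamma_\lambda^2}{4\gamma}+\gamma\sum_{\hat h_j>h_j}\pi_je_j .
$$
Averaging the second inequality in (5) over $k\sim\mu$ and using $z_j\le\frac{\bar w_j}{4\gamma}+\gamma e_j$ gives
$$
\langle\mu,\hat R-R\rangle\le\frac{\Gamma_\lambda^2}{4\gamma}+\gamma\sum_{\hat h_j<h_j}\pi_je_j .
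$$
Add the two bounds and use $\sum_j\pi_je_j=\sum_k\mu_k\mathcal E^\lambda(k)$. Summing over rounds finishes the proof. ∎

### A.2 Proof of Theorem 2

Write $\mathcal E=\mathcal E^{\log}$ and $e_j=s_{j-1}\mathrm{kl}(h_j\|\hat h_j)$. Cauchy–Schwarz gives, for $j\le k$,
$$
\frac1{C(k)}\sum_{i=j}^ks_i\le\mathbb E[X_k(A);A\ge j]\le\sigma\sqrt{s_j},
\qquad
\frac1{C(k)}\sum_{i=j}^k\tilde s_i\le\mathbb E[X_k(\tilde A);\tilde A\ge j]\le2\sigma\sqrt{\tilde s_j}. \tag{6}
$$

We first show that truncation costs only a constant factor in accuracy, at all horizons at once.

**Lemma 2 (Truncation).** *For all $j,k\in[K]$:*

*(i) $|R(k)-\tilde R(k)|\le9\sigma\sqrt{\mathcal E(k)}$;*

*(ii) if $s_j>4\tilde s_j$, then $\sqrt{s_j}\le6\sqrt{\mathcal E(j)}$.*

*Proof.* Let $\mathsf H(Y,Z)$ be the Euclidean distance between the square roots of the probability mass functions of $Y$ and $Z$. Its square is at most their relative entropy and at most twice their total variation distance. By the chain rule for relative entropy,
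$$
\mathsf H(A\wedge k,\hat A\wedge k)\le\sqrt{\mathcal E(k)}.
$$

Suppose $n<K$. By maximality of $n$, some horizon $k'$ has $\|X_{k'}(\hat A\wedge(n+1))\|_{L^2}>2\sigma$. On the other hand, $\|X_{k'}(A\wedge(n+1))\|_{L^2}\le\sigma$ by (3). The triangle inequality and monotonicity of $X_{k'}$ give
$$
\sigma<X_{k'}(n+1)\,\mathsf H\big(A\wedge(n+1),\hat A\wedge(n+1)\big)\le X_{k'}(n+1)\sqrt{\mathcal E(n+1)} .
$$
Condition (3) also gives $X_{k'}(n+1)\sqrt{s_{n+1}}\le\sigma$. Hence $s_{n+1}\le\mathcal E(n+1)$.

For $k>n$ it follows that
$$
\mathsf H(A\wedge k,\tilde A\wedge k)\le\mathsf H(A\wedge k,A\wedge n)+\mathsf H(A\wedge n,\hat A\wedge n)\le\sqrt{2s_{n+1}}+\sqrt{\mathcal E(n)}\le3\sqrt{\mathcal E(k)} .
$$
The final bound also holds for $k\le n$, since then $\tilde A\wedge k=\hat A\wedge k$.

For (i), factor each difference of probabilities as $(\sqrt x+\sqrt y)(\sqrt x-\sqrt y)$. Cauchy–Schwarz gives $|R(k)-\tilde R(k)|\le(\sigma+2\sigma)\,\mathsf H(A\wedge k,\tilde A\wedge k)$.

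For (ii), the variables $A\wedge j$ and $\tilde A\wedge j$ put masses $s_j$ and $\tilde s_j$ on $j$. So $\frac12\sqrt{s_j}\le\sqrt{s_j}-\sqrt{\tilde s_j}\le3\sqrt{\mathcal E(j)}$. ∎

**Lemma 3 (Total weight).** *The horizon-free weights satisfy $\sum_jw_j\le323\sigma^2$.*

*Proof.* Let $u_0=(\rho/(8\sigma))^2$. Since $0<\rho\le2\sigma$, we have $0<u_0<1$. Let $j_0$ be the first $j\in[K]$ with $\tilde s_j<u_0$, or $K+1$ if there is none. Because $b_j\le\rho$, telescoping gives
$$
\sum_{j<j_0}w_j^0\le\rho^2/u_0=64\sigma^2 .
$$

Let $k^+=\max\mathcal K$. If $k^+<j_0$, the remaining $w_j^0$ vanish. Otherwise put $g=\sum_{i=0}^{j_0-1}\tilde s_i$, and consider any $k\in\mathcal K$ with $k\ge j_0$. By (6), positions $j_0,\dots,k$ contribute at most $2\sigma\sqrt{u_0}=\rho/4$ to $\tilde R(k)$. Since $\tilde R(k)\in[\rho/2,\rho]$,
$$
\rho/4\le g/C(k)\le\rho .
$$
In particular, $1/C(k)\le4/C(k^+)$ for all such $k$.

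For $u\in(0,1]$, define $\varphi(u)=X_{k^+}(\#\{i\in[K]:\tilde s_i\ge u\})$. For uniform $u$, this has the law of $X_{k^+}(\tilde A)$, so $\int_0^1\varphi^2\le4\sigma^2$. For $j\ge j_0$, the cost comparison and (6) give
$$
b_j\le4\,\mathbb E[X_{k^+}(\tilde A);\tilde A\ge j]=4\int_0^{\tilde s_j}\varphi .
$$
If also $\tilde s_j>0$, then
$$
w_j^0=\int_{\tilde s_j}^{\tilde s_{j-1}}\frac{b_j^2}{u^2}\,du\le16\int_{\tilde s_j}^{\tilde s_{j-1}}\Big(\frac1u\int_0^u\varphi\Big)^2du .
$$
These intervals have disjoint interiors. Hardy's inequality states that $\int_0^1(u^{-1}\int_0^u\varphi)^2du\le4\int_0^1\varphi^2$. Therefore $\sum_{j\ge j_0}w^0_j\le256\sigma^2$. The marks add at most $3\sigma^2$. ∎

Put $\bar{\mathcal E}=\sum_k\mu_k\mathcal E(k)=\sum_j\pi_je_j$ and $z=\gamma\bar{\mathcal E}$. We may assume these are finite. Position $K$ is marked, so every $\pi_j$ is positive. Lemma 1 and monotonicity of $\Psi$ give
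$$
\langle\mu,\Delta\rangle\le\omega,\qquad\Psi_j\le\underline\Delta_j+\omega. \tag{7}
$$
We also have $\pi_j\mathcal E(j)\le\bar{\mathcal E}$, and $\sigma^2/\pi_j\le4\gamma\Psi_j$ when $j$ is marked. Thus
$$
\sigma\sqrt{\mathcal E(j)}\le2\sqrt{z(\underline\Delta_j+\omega)}\qquad\text{for every marked }j. \tag{8}
$$

**Lemma 4 (Underestimated horizons).** *For every $k\in[K]$,*
$$
R(k)-\tilde R(k)\le\tfrac12\Delta_k+26\sqrt{z(\Delta_k+\omega)}+288z .
$$

*Proof.* If $k\notin\mathcal K$, then $\Delta_K\le\rho\le2\Delta_k$. Lemma 2(i) and (8) at position $K$ give
$$
R(k)-\tilde R(k)\le9\sigma\sqrt{\mathcal E(K)}\le18\sqrt{z(2\Delta_k+\omega)}\le26\sqrt{z(\Delta_k+\omega)} .
$$

Now let $k\in\mathcal K$. Let $J$ be the first $j<m$ with $s_j>4\tilde s_j$, or $J=m$ if there is none. We split
$$
R(k)-\tilde R(k)=\frac1{C(k)}\sum_{i\le k}(s_i-\tilde s_i)
$$
into the terms with $i<J$ and the terms with $i\ge J$.

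*Terms with $i<J$.* Here $s_i\le4\tilde s_i$, so the term vanishes if $\tilde s_i=0$. Otherwise $\tilde s_j=\hat s_j>0$ for all $j\le i$. Telescoping the ratios $s_j/\tilde s_j$ gives
$$
s_i-\tilde s_i=\sum_{j\le i}s_{j-1}(\hat h_j-h_j)\frac{\tilde s_i}{\tilde s_j}.
$$
Since $k\in\mathcal K$, these terms contribute at most
$$
\sum_{j\le k:\ j<J,\ \tilde s_j>0}s_{j-1}(\hat h_j-h_j)_+\frac{b_j}{\tilde s_j}.
$$
For each index in this sum, (2) gives
$$
s_{j-1}(\hat h_j-h_j)_+\le\sqrt{2s_j\hat h_je_j}\le\sqrt{8\tilde s_j\hat h_je_j}.
$$
Moreover, $\hat h_j/\tilde s_j=1/\tilde s_j-1/\tilde s_{j-1}$, so the $j$th summand is at most $\sqrt{8w_j^0e_j}$. By Cauchy–Schwarz and (7), the total is at most
$$
\sqrt{8\cdot4\gamma\Psi_k\cdot\bar{\mathcal E}}\le6\sqrt{z(\Delta_k+\omega)} .
$$

*Terms with $i\ge J$.* These exist only if $J\le k$. By (6), they contribute at most $\tau=\sigma\sqrt{s_J}$. There are three cases.

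1. Suppose $J=m$ and $s_m\le4\tilde s_m$. The definition of $m$ gives $\tau\le2\sigma\sqrt{\tilde s_m}\le\underline\Delta_m/2\le\Delta_k/2$.
2. Suppose $J=m$ and $s_m>4\tilde s_m$. Lemma 2(ii) and (8) at position $m$ give $\tau\le12\sqrt{z(\Delta_k+\omega)}$.
3. Suppose $J<m$, so that $s_J>4\tilde s_J$. Position $m-1\ge J$ is marked and fails the test defining $m$. Hence
$$
\underline\Delta_{m-1}<4\sigma\sqrt{\tilde s_{m-1}}\le4\sigma\sqrt{\tilde s_J}<2\tau .
$$
   Lemma 2(ii) and (8) give $\tau\le6\sigma\sqrt{\mathcal E(m-1)}\le12\sqrt{z(2\tau+\omega)}$. Solving for $\tau$ yields $\tau\le288z+12\sqrt{z\omega}$.

In each case, adding the two contributions proves the claim. ∎

*Proof of Theorem 2.* We have $26\sqrt{z(\Delta_k+\omega)}\le\frac12(\Delta_k+\omega)+338z$. Lemma 4 therefore gives
$$
\max_kR(k)\le\rho+\omega/2+626z .
$$
By (7), Lemma 2(i) and Jensen's inequality,
$$
\langle\mu,R\rangle\ge\rho-\omega-9\sigma\sqrt{\bar{\mathcal E}}\ge\rho-\omega-\sigma^2/\gamma-21z .
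$$
Lemma 3 gives $\omega\le81\sigma^2/\gamma$. So the conditional expected regret of the round is at most $125\sigma^2/\gamma+650\gamma\bar{\mathcal E}$. Sum over rounds. ∎

## B Proofs of the Learning Guarantees

We use the following standard fact (Cesa-Bianchi and Lugosi, 2006, §3.3). Suppose $e^{-\ell(\cdot,y)}$ is concave for every label $y$. Run the exponentially weighted average forecaster with rate 1 and prior $\nu$. On every sequence, its total loss exceeds that of any expert $e$ by at most $\log(1/\nu_e)$.

*Proof of Corollary 1.* Apply this fact to log loss on tested positions, with the uniform prior on $\mathcal H$. By (4), $\mathbb E\sum_t\mathcal E_t^{\log}(k_t)\le\log|\mathcal H|$. Now apply Theorem 2. ∎

The next lemma is the moving-comparator argument of Zinkevich (2003), combined with the fact that the labels of a round sum to at most 1.

**Lemma 5 (Gradient descent on tested positions).** *Let $0<\eta\le F^{-2}$. Start in $\Theta$. At each tested position, predict $\hat h=\langle\theta,x\rangle$ and update $\theta\leftarrow\Pi_\Theta(\theta-\eta(\hat h-y)x)$. For any horizon rule,*
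$$
\mathbb E\sum_t\mathcal E_t^1(k_t)\le\frac{D^2+2DP_T}\eta+\eta F^2T .
$$

*Proof.* Projection is nonexpansive, so an update decreases $\|\theta-\theta_t^\star\|^2$ by at least
$$
2\eta(\hat h-y)(\hat h-h)-\eta^2F^2(\hat h-y)^2 .
$$
For $y\sim\mathrm{Bernoulli}(h)$, the mean of this expression is at least $\eta(\hat h-h)^2-\eta^2F^2h$.

The squared distance starts at most at $D^2$. Between rounds it increases by at most $2D\|\theta^\star_{t+1}-\theta^\star_t\|$. The signed decreases over all updates therefore sum to at most $D^2+2DP_T$. Apply (4), and use $\sum_js_{t,j-1}h_{t,j}\le1$. ∎

*Proof of Corollary 2.* Put $Q=D^2+2DP_T$. If $FQ=0$, the hazards are known and the greedy choice has no regret. If $F^2Q>T$, the claimed bound is at least $2UT$ and holds trivially. Otherwise take $\eta=\sqrt{Q/(F^2T)}\le F^{-2}$. Lemma 5 gives $B=2F\sqrt{QT}$, and Theorem 1(b) gives the result. ∎

For finite dimension we aggregate restart schedules, in the manner of Herbster and Warmuth (1998).

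**Lemma 6 (Tracking in dimension $d$).** *For every $\delta\in(0,1]$ there is a forecaster such that, for any horizon rule,*
$$
\mathbb E\sum_t\mathcal E_t^{1/K}(k_t)\lesssim\Big(d+\frac{\bar P\sqrt d}\delta\Big)\log\Big(2T+\frac{2\bar D}\delta\Big)+T\delta^2 .
$$

*Proof.* *Loss.* Let $\phi=v_{1/K}/2$, which takes values in $[\frac1{2K},\frac12]$. Define
$$
\ell(g,y)=-\phi(y)\log\phi(g)-(1-\phi(y))\log(1-\phi(g)).
$$
The function $e^{-\ell(\cdot,y)}$ is a weighted geometric mean of positive affine functions, so it is concave. Since $\phi$ is affine, the mean of $\ell(g,y)-\ell(h,y)$ for $y\sim\mathrm{Bernoulli}(h)$ is $\mathrm{kl}(\phi(h)\|\phi(g))$. By (2) and $K\ge2$,
$$
\frac{(h-g)^2}{16\,v_{1/K}(h\vee g)}\le\mathrm{kl}(\phi(h)\|\phi(g))\le K(h-g)^2. \tag{9}
$$

*Experts.* Set $r=\delta\sqrt d/(KF)$ and $\eta=\delta^2/(KF^2)$. Let $\mathcal N\subset\Theta$ be an $r$-net of size at most $(1+2D/r)^d$.

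An expert is a list of restart rounds $1=t_1<\dots<t_S\le T$ and centers $u_1,\dots,u_S\in\mathcal N$. At round $t_i$ it resets to $u_i$. It then runs the update of Lemma 5, projecting onto $\{\theta\in\Theta:\|\theta-u_i\|\le2r\}$.

Give this expert weight $(2T|\mathcal N|)^{-S}$. The weights sum to at most 1, so normalizing them only increases them. Our forecaster aggregates the experts under $\ell$ with this prior.

*Comparator.* Consider the schedule that restarts whenever $\theta_t^\star$ has traveled more than $r$ since the last restart. At each restart it picks a center within $r$ of $\theta^\star_t$. It has at most $S_0=1+P_T/r$ segments, and its forecasts $g_{t,j}$ are $\mathcal F_t$-measurable.

Within a segment, $\theta_t^\star$ stays in the projection set, which has diameter at most $4r$. The initial squared distance is at most $r^2$, and the path length is at most $r$. So the decreases in the proof of Lemma 5 sum to at most $r^2+2(4r)r=9r^2$ per segment. That proof gives
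$$
K\,\mathbb E\sum_t\sum_{j\le k_t}s_{t,j-1}(g_{t,j}-h_{t,j})^2\le\frac{9Kr^2S_0}\eta+K\eta F^2T=9dS_0+T\delta^2 .
$$

*Aggregation.* The aggregation bound holds pathwise for all experts, so it holds for the realized schedule. Taking expectations with (4) and applying (9),
$$
\frac1{16}\,\mathbb E\sum_t\mathcal E_t^{1/K}(k_t)\le S_0\log(2T|\mathcal N|)+9dS_0+T\delta^2 .
$$
Finally, $dS_0=d+\bar P\sqrt d/\delta$ and $D/r\le\bar D/\delta$. ∎

*Proof of the upper bound in Theorem 3.* The first term follows from $\mathcal D_T\le2UT$. The third follows from Corollary 2 and $\Lambda_K\le\sqrt K\,U$.

If the second term is smallest, set $\delta=\sqrt{d/T}+(\bar P\sqrt d/T)^{1/3}$, which lies in $[T^{-1/2},1]$. Then $d+\bar P\sqrt d/\delta\le2T\delta^2$. Lemma 6 gives $B\lesssim T\delta^2\log(2+T\bar D)$. Apply Theorem 1(b) with $\lambda=1/K$ and $\Gamma_{1/K}\le\sqrt2U$. ∎

## C Proofs of the Lower Bounds

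All the lower bounds use one family of instances. Fix integers $2\le W\le K$ and $I\ge1$, a number $\epsilon\in(0,1]$, and a rational $\delta\in(0,1/3]$. Put
$$
k_0=\lceil W/2\rceil,\qquad l=\lfloor W/2\rfloor,\qquad n=\lceil T/I\rceil .
$$

**Hazards.** Divide the generated text into $I$ consecutive *cells* of $n(W+1)$ tokens, and give cell $i$ a sign $\zeta_i\in\{\pm1\}$. A round that starts in cell $i$ has hazards
$$
h_j=\begin{cases}1-\epsilon,&j=1,\\0,&2\le j\le k_0,\\(1+\zeta_i\delta)/(4l),&k_0<j\le W,\\1,&j>W.\end{cases}
$$
A round commits at most $W+1$ tokens. So all $T$ rounds start within the $I$ cells. For the same reason, once a cell is entered, at least $n$ consecutive rounds start in it unless time runs out.

**Models.** The vocabulary is $\mathcal V\cup\{\bot\}$, where $|\mathcal V|(1\pm\delta)/(4l)$ are integers. The target is uniform on $\mathcal V$ after every prefix.

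For each prefix length and each head $2\le j\le W$, independently draw a uniformly random set $S_j\subset\mathcal V$ of size $h_j|\mathcal V|$. These sets are drawn once and are hidden from the controller. The drafter behaves as follows.

- Head 1 proposes a uniform token of $\mathcal V$ with probability $\epsilon$, and $\bot$ otherwise.
- For $2\le j\le W$, head $j$ proposes $\bot$ if the previous proposal lies in $S_j\cup\{\bot\}$. Otherwise it proposes a uniform token of $\mathcal V$.
- All later heads propose $\bot$.

The verifier accepts every token of $\mathcal V$ and rejects $\bot$. Each choice of signs and sets is thus a frozen instance with the stated hazards.

**Costs.** Let $g(u)=\sum_{i=1}^l\big(1-\frac{1+u}{4l}\big)^i$. Call a horizon *short* if $k\le k_0$ and *long* otherwise. Short horizons cost $c_{\min}$. Long horizons cost
$$
c_1=c_{\min}\frac{1+\epsilon(k_0+g(0))}{1+\epsilon k_0}\in[c_{\min},2c_{\min}].
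$$

**Lemma 7.** *Suppose $n\epsilon\delta^2\le1/4$, and that $\epsilon=1$ or $I=1$. Put $\Delta=\epsilon W\delta/(64c_{\min})$. Every controller, even with full feedback, has $\mathbb E\mathcal D_T\ge T\Delta/15$ on some instance of this family.*

*Proof.* Average over independent uniform signs and over the hidden sets.

*Gaps.* The best short horizon is $k_0$, and $W$ is a best long horizon. The cost $c_1$ would make them tie if $\delta$ were zero. For $|u|\le1$,
$$
-g'(u)\ge\frac1{4l}\sum_{i=1}^l\frac i2=\frac{l+1}{16}\ge\frac W{32}.
$$
So every long horizon loses at least $\Delta$ when $\zeta_i=1$. Every short horizon loses at least $\Delta$ when $\zeta_i=-1$.

*Information.* Each round starts at a new prefix length and so uses fresh hidden sets. Given the first rejected position of a full draft, the earlier proposals and the correction or bonus token are independent and uniform. The distributions along the draft are determined by that position. Hence only that position carries information about the sign. By the chain rule and (2), the relative entropy of one round's feedback between the two signs is at most
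$$
\epsilon l\cdot\mathrm{kl}\Big(\frac{1+\delta}{4l}\Big\|\frac{1-\delta}{4l}\Big)\le\frac{4\epsilon\delta^2}{3(1-\delta)}\le2\epsilon\delta^2 .
$$

*One cell.* Condition on the observed history at entry to cell $i$. The sign $\zeta_i$ is still uniform. Over the next $n$ rounds the relative entropy is at most $1/2$, so by Pinsker's inequality the total variation distance is at most $1/2$. In each of these rounds, the controller therefore chooses the wrong type of horizon with probability at least $1/4$.

Let $Z$ be the number of cells whose first round occurs by round $T-n+1$. Whether a cell is counted is known at its entry. Hence
$$
\mathbb E\mathcal D_T\ge\frac\Delta4\,n\,\mathbb EZ. \tag{10}
$$

*Counting cells.* If $I=1$, then $nZ=T$ and we are done. Otherwise $\epsilon=1$. A short horizon $k$ then commits exactly $k+1$ tokens, and a long horizon commits at least $k_0+1$. So the regret of round $t$ is at least $(k_0+1-L_t(k_t))/c_{\min}$.

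It follows that the first $T-n$ rounds commit at least $(T-n)(k_0+1)-c_{\min}\mathcal D_T$ tokens. Since $Z\ge1$ and $k_0+1\ge(W+1)/2$,
$$
nZ\ge\max\Big\{n,\ \frac{T-n}2-\frac{c_{\min}\mathcal D_T}W\Big\}\ge\frac T3-\frac{c_{\min}\mathcal D_T}W .
$$
The last step averages the two entries with weights $1/3$ and $2/3$. Substitute into (10) and use $\Delta c_{\min}/W\le1$. This gives $\frac54\mathbb E\mathcal D_T\ge T\Delta/12$. Some fixed choice of signs and sets attains at least this average. ∎

*Proof of Proposition 1.* In both parts, the class consists of the hazard maps indexed by the signs.

For (a), take $\epsilon=1$ and $W=\lfloor\sigma c_{\min}\rfloor-1\ge\sigma c_{\min}/2$. Then $L_t(k)/C_t(k)\le(W+1)/c_{\min}\le\sigma$, so (3) holds. Choose a rational $\delta$ between $\frac16\sqrt{I/T}$ and $\frac13\sqrt{I/T}$. Since $n\le2T/I$, Lemma 7 applies and gives regret $\gtrsim\sigma\sqrt{TI}$.

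For (b), take $I=1$, $W=K$ and $\epsilon=1/K$. The expected number of committed tokens is at most $1+\epsilon K=2$. Choose a rational $\delta$ between $\frac16\sqrt{K/T}$ and $\frac13\sqrt{K/T}$. Lemma 7 gives regret $\gtrsim\sqrt{KT}/c_{\min}$. ∎

*Proof of the lower bound in Theorem 3.* Put $\delta_*=\mathcal M_T/(2T)\le1/2$ and $d_0=\min\{d,\bar D^2/\delta_*^2\}\ge1$. The definition of $\mathcal M_T$ gives
$$
T\delta_*^2\le\min\Big\{d+\frac{\bar P\sqrt d}{\delta_*},\ \frac{\bar D(\bar D+\bar P)}{\delta_*^2}\Big\}=d_0+\frac{\bar P\sqrt{d_0}}{\delta_*}.
$$
Let $b=\lfloor d_0\rfloor\ge d_0/2$, let $S=1+\lfloor\bar P/(\delta_*\sqrt b)\rfloor$, and let $I=Sb$. Then
$$
I\ge\max\{b,\ \bar P\sqrt b/\delta_*\}\ge T\delta_*^2/4 .
$$
Take $W=K$, $\epsilon=1$ and a rational $\delta\in[\delta_*/10,\delta_*/5]$. We have $n\delta^2\le\delta^2+4\delta^2/\delta_*^2\le1/5$. Lemma 7 gives regret $\gtrsim UT\delta\gtrsim U\mathcal M_T$.

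It remains to place these instances in the affine model. Group the cells into $S$ consecutive epochs of $b$ cells. Let
$$
\Theta=\frac1{2lF}\big(\{1\}\times[-\delta,\delta]^b\big),
$$
with coordinates numbered $0,\dots,b$ and unit vectors $\mathbf e_0,\dots,\mathbf e_b$.

In the $i$th cell of an epoch, use the feature $\frac F2(\mathbf e_0+\mathbf e_i)$ at positions $j>k_0$, and the zero feature at the other positions. Throughout the epoch, let coordinate $i$ of $\theta^\star_t$ be $\delta/(2lF)$ times the sign of its $i$th cell. This realizes the hazards. The features have norm at most $F$ and do not depend on the signs, and every $\theta\in\Theta$ gives forecasts in $[0,1]$.

The set $\Theta$ has affine dimension $b\le d$. Since $l\ge K/3$, its diameter is
$$
\frac{\delta\sqrt b}{lF}\le\frac{\delta_*\sqrt b}{KF}\le D .
$$
The parameter changes at most $S-1$ times. Its path length is therefore at most $(S-1)\delta_*\sqrt b/(KF)\le P_T$. ∎
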